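# Vanishing-Spike Limits of PDMP Samplers for Variable Selection

Claude

*Autonomous unpublished manuscript*

## Abstract

Reversible jump samplers based on piecewise deterministic Markov processes (PDMPs) are motivated as the limit of an ordinary PDMP sampler, run under a continuous spike-and-slab prior whose spike width $\epsilon$ tends to zero. We ask whether this limit holds, and which probability of jumping between models it selects. For the ZigZag sampler it holds, and the jump probability is one. For the Bouncy Particle Sampler it fails as soon as there are two variables. The excluded variables carry an almost conserved angular momentum, which stops a variable from settling in the spike or from leaving it. Under the standard exchangeable Gaussian prior, the probability of passing in a short fixed time from at least $k\ge2$ excluded variables to fewer than $k$ is $(\log 1/\epsilon)^{-(k-1)/2}$, up to a power of $\log\log 1/\epsilon$. No choice of refreshment rate removes the slowdown. For sparse posteriors in growing dimension the loss is polynomial: whatever the refreshment rate, the model at time $\epsilon^{-\vartheta}$ is with high probability the initial model, for every $\vartheta<1/3$.

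## 1 Introduction

Monte Carlo algorithms built from piecewise deterministic Markov processes (PDMPs) move a particle along straight lines and change its velocity at random times. The best known are the ZigZag sampler (Bierkens et al., 2019) and the Bouncy Particle Sampler (Bouchard-Côté et al., 2018). Both need a target with a density. A simple way to use them for variable selection is through a continuous spike-and-slab prior (George and McCulloch, 1993), in which the point mass at zero is replaced by a narrow Gaussian.

Chevallier et al. (2023) removed the need for this approximation. In their reversible jump PDMP samplers, a parameter that reaches zero is dropped with probability $p$, and dropped parameters return at a rate proportional to $p$. They motivate this with a one-dimensional picture: as the spike narrows, rapid oscillations around zero turn into periods spent exactly at zero. The same motivation is given by Fearnhead et al. (2025, Section 5.5.2). The validity of the reversible jump samplers does not rest on this picture, and to our knowledge the limit has not been proved. The aim of this paper is to decide whether it holds and, if so, for which $p$.

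The answer depends on the sampler. We show in Section 3 that ZigZag converges to its reversible jump version with $p=1$. The Bouncy Particle Sampler instead behaves as if $p$ tended to zero for every move that changes the size of a model with two or more excluded variables, and we find the order at which this happens. In Section 4 we show that the slowdown is polynomial in the spike width when many variables are excluded, and that tuning the refreshment rate cannot remove it.

The closest earlier result is that of Bierkens et al. (2025). For Gaussian targets with two scales, $1$ and $\epsilon$, they find that the Bouncy Particle Sampler has a non-degenerate limit on the original time scale. In linear regression, a continuous spike-and-slab posterior is a mixture of two-scale Gaussians, and our results show that the robustness does not extend to such mixtures. Chevallier et al. (2024) derive limits of PDMP samplers as a smooth density approaches one with a finite jump. Chin and Nishimura (2025) obtain the sticky ZigZag sampler of Bierkens et al. (2023) as a limit, after spreading the point mass over a flat latent interval. Neither setting involves a well of diverging depth.

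Our proofs draw on several known ideas. The Bouncy Particle Sampler without refreshment keeps away from the centre of an isotropic Gaussian (Bouchard-Côté et al., 2018); see also the fluid limits of Agrawal et al. (2025). We need the corresponding conservation law to survive about $1/\epsilon$ bounces on a target that is not isotropic. We show this by combining a perturbed test function (Papanicolaou et al., 1977) with forward and backward martingales (Lyons and Zheng, 1988). The analysis of ZigZag splits an escape into a geometric number of attempts, as in Monmarché (2016). All proofs are in the appendix.

## 2 PDMP Samplers and Spike-and-Slab Priors

### 2.1 Variable Selection

Let $x\in\mathbb R^d$ be a vector of parameters with likelihood $e^{-\ell(x)}$. We give the components independent priors
$$
x_j\sim\alpha\,\mathcal N(0,\tau^2)+(1-\alpha)\,\mathcal N(0,\sigma^2),
$$
and let $\sigma\to0$. It is convenient to write
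$$
\Psi(x)=\ell(x)+\frac{|x|^2}{2\tau^2},\qquad \frac1{\epsilon^2}=\frac1{\sigma^2}-\frac1{\tau^2},\qquad e^{L^2/2}=\frac{(1-\alpha)\tau}{\alpha\sigma},\qquad \kappa=\frac{\alpha}{(1-\alpha)\sqrt{2\pi}\,\tau}.
$$
The posterior density is then $\pi_\epsilon\propto e^{-U}$, where
$$
U(x)=\Psi(x)+\sum_{j=1}^d u(x_j),\qquad u(y)=-\log\left(1+e^{(L^2-y^2/\epsilon^2)/2}\right).
$$
We have $e^{-L^2/2}\sim\sqrt{2\pi}\,\kappa\epsilon$. Thus the spike is a well of width $\epsilon$ and depth $L^2/2\sim\log(1/\epsilon)$.

We call variable $j$ *included* if $|x_j|>\delta$, where $\delta=2L\epsilon$, and *excluded* otherwise. Let $\gamma_j(x)$ be the indicator of inclusion, and let $K(x)$ be the number of excluded variables.

**Assumption 1.** The quantities $d,\alpha,\tau$ and $\ell\in C^2$ are fixed. For some constant $C$, we have $\Psi(x)\ge |x|/C-C$ and $|\nabla\Psi(x)|\le C(1+|x|)^C$.

This covers linear and logistic regression. It implies that $\pi_\epsilon$ converges weakly to the Dirac spike-and-slab posterior
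$$
\pi_0(\mathrm dx)\propto e^{-\Psi(x)}\prod_{j=1}^d\left\{\mathrm dx_j+\kappa^{-1}\delta_0(\mathrm dx_j)\right\}.
$$

### 2.2 PDMP Samplers

Both samplers have state $Z_t=(X_t,V_t)$, with $\mathrm dX_t/\mathrm dt=V_t$. For ZigZag, $v\in\{-1,1\}^d$, and $v_j$ changes sign at rate $(v_j\partial_jU(x))_+$.

For the Bouncy Particle Sampler, the velocity distribution $\mu$ is either standard Gaussian or uniform on the unit sphere. Our results cover both choices. At rate $(v\cdot\nabla U(x))_+$ the particle *bounces*, and its velocity becomes
$$
R_xv=v-2\,\frac{v\cdot\nabla U(x)}{|\nabla U(x)|^2}\,\nabla U(x).
$$
At a constant rate $\lambda\ge0$ the velocity is *refreshed* by a new draw from $\mu$.

The reversible jump samplers target $\pi_0$. They run these dynamics, with potential $\Psi$, on the non-zero coordinates. A coordinate that hits zero has its velocity set to zero with probability $p$. For ZigZag, each such coordinate is reintroduced at rate $p\kappa$, with a velocity that is uniform on $\{-1,1\}$. For the Bouncy Particle Sampler with Gaussian velocities the rate is $p\kappa\sqrt{2/\pi}$.

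Throughout, samplers are started from their invariant distribution, and $K_t=K(X_t)$.

## 3 Vanishing-Spike Limits

### 3.1 ZigZag Sampler

**Theorem 1.** *Suppose Assumption 1 holds. Let $(X,V)$ be the ZigZag sampler for $\pi_\epsilon$, and let $\hat V_{t,j}$ be the right-continuous version of $\gamma_j(X_t)V_{t,j}$. As $\epsilon\to0$, the process $(X,\hat V)$ converges weakly, in the Skorokhod topology, to the reversible jump ZigZag sampler for $\pi_0$ with $p=1$.*

Each passage through zero gives a small chance of escape, and successive passages are in opposite directions. The holding time therefore becomes exponential, and the direction of exit becomes uniform. In particular, the limit is not the sticky ZigZag sampler, which remembers the direction of entry.

### 3.2 Bouncy Particle Sampler

A calculation of probability flows suggests the same answer for the Bouncy Particle Sampler. With Gaussian velocities, the mean number of steps of $K_t$ from $k$ to $k-1$ per unit time tends to $k\kappa\sqrt{2/\pi}\,\pi_0(K=k)$. This is the value for the reversible jump sampler with $p=1$. The next result shows that for $k\ge2$ almost none of these steps produce a lasting change.

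**Theorem 2.** *Suppose Assumption 1 holds, let $2\le k\le d$, and consider the Bouncy Particle Sampler for $\pi_\epsilon$.*

*(a) There are constants $C$ and $\epsilon_0>0$ such that, for all $\epsilon\le\epsilon_0$, $\lambda\ge0$ and $t\ge0$,*
$$
\mathbb P\Big(K_0\ge k,\ \min_{s\le t}K_s<k\Big)\le C(1+t)\,\frac{\{\log(L+\lambda L)\}^{k/2}}{L^{k-1}}.
$$

*(b) For fixed $\lambda$ there are $c,t_0>0$ such that, for each $t\in(0,t_0]$ and all sufficiently small $\epsilon$,*
$$
\mathbb P(K_0\ge k,\ K_t<k)\ge \frac{c\,t}{L^{k-1}}.
$$

For a reversible jump sampler, the probability in (b) is of order $pt$ as $t\to0$. In this sense the effective jump probability between $k-1$ and $k$ excluded variables is
$$
p_k=(\log 1/\epsilon)^{-(k-1)/2+o(1)}.
$$

The intuition is as follows. In units of $\epsilon$, the $k$ excluded coordinates move in a nearly spherical well whose rim is at distance $L$ from the centre. Reflections in concentric spheres do not change the distance from the centre to the line of travel. When the $k$th variable arrives at the rim, this distance is typically of order $L$, so the particle circles high up in the well and soon leaves. To reach the bottom it must be aimed to within an angle of about $1/L$, which has probability of order $L^{-(k-1)}$. When $k=1$ it cannot miss, so the effect is invisible in a one-dimensional picture. The failure of the flow calculation is analogous to the low-friction regime of Kramers (1940).

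## 4 Dimension and Refreshment

### 4.1 Sparse Posteriors

The exponent in Theorem 2 grows with $k$. We now let the number of excluded variables be large compared with $\log(1/\epsilon)$.

**Assumption 2.** The slab width $\tau$ is fixed, while $d$, $\alpha\le1/2$ and $\ell\in C^2$ may depend on $\epsilon$. The quantities $d$, $1/\alpha$ and $\Gamma=\sup|\nabla\ell|$ are at most $\epsilon^{-o(1)}$. There is $k_0$, with $k_0/\log(1/\epsilon)\to\infty$, such that $\pi_\epsilon(K<k_0)\le\epsilon$.

**Theorem 3.** *Suppose Assumption 2 holds. For the Bouncy Particle Sampler, uniformly in $t\ge0$ and $0\le\lambda\le\epsilon^{-1/2}$,*
$$
\mathbb P\big(\gamma(X_t)\ne\gamma(X_0)\big)\le(1+t)\,(1+\lambda)^{1/2}\,\epsilon^{1/2-o(1)}.
$$

Here the whole model is frozen, and not just its size. The conserved quantity in the proof is the part of the angular momentum that involves one given variable. In high dimensions this is approximately the energy of a harmonic oscillator, in line with the Hamiltonian limit of Deligiannidis et al. (2021).

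**Remark 1.** Consider logistic regression with $n\le d$ observations, covariates bounded by one, and the prior weight $\alpha=10/d$ used by Chevallier et al. (2023). Assumption 2 holds for every data set if $\log(1/\epsilon)\ll d\le\epsilon^{-o(1)}$. Indeed, $\Gamma\le n\sqrt d$, and the likelihood is at most one and equals $2^{-n}$ at zero. The prior mass of $\{|x|\le 1/(n\sqrt d)\}$ is bounded below, and that of $\{K<d/2\}$ is at most $2^d(11/d)^{d/2}$. Hence $\pi_\epsilon(K<d/2)\le C4^d(11/d)^{d/2}\le\epsilon$.

### 4.2 Choice of Refreshment Rate

Refreshment destroys angular momentum, but frequent refreshment makes the included variables diffuse slowly. No choice of $\lambda$ avoids both problems.

**Theorem 4.** *The following hold for the Bouncy Particle Sampler as $\epsilon\to0$.*

*(a) Under Assumption 1, if $2\le k\le d$ and $t_\epsilon=o\{L^{k-1}/(\log L)^{k/2}\}$, then*
$$
\sup_{\lambda\ge0}\ \sup_{t\le t_\epsilon}\ \mathbb P\big(1\{K_t\ge k\}\ne1\{K_0\ge k\}\big)\to0.
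$$

*(b) Under Assumption 2, for every $\vartheta\in(0,1/3)$,*
$$
\sup_{\lambda\ge0}\ \sup_{t\le\epsilon^{-\vartheta}}\ \mathbb P\big(\gamma(X_t)\ne\gamma(X_0)\big)\to0.
$$

A reversible jump sampler with positive jump probabilities leaves the null model at a positive rate. By (a) with $k=d$, it cannot be the limit of the Bouncy Particle Sampler when $d\ge2$, however $\lambda$ depends on $\epsilon$.

By (b), an inclusion probability estimated from a run of length $\epsilon^{-\vartheta}$ differs from the initial indicator $\gamma_j(X_0)$ by $o(1)$ in probability. These statements are in process time, so the slowdown is additional to the cost of simulating the many bounces inside the spike.

## 5 Discussion

We have shown that the vanishing-spike motivation for reversible jump PDMP samplers is exact for ZigZag and fails for the Bouncy Particle Sampler. For ZigZag, the reversible jump version with $p=1$ reproduces the same trajectories with fewer events. For the Bouncy Particle Sampler, it also supplies moves between models that the original sampler stops making. Several questions remain.

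First, Theorems 2–4 use the fact that the spikes are Gaussian with a common variance, as in the usual exchangeable prior. With unequal variances there is no rotational symmetry, and our arguments do not apply.

Second, the bounds in Theorem 2 differ by a power of $\log\log(1/\epsilon)$, and we have not shown that the exponents $1/2$ and $1/3$ in Section 4 are sharp.

Third, we have not identified the whole limit of the Bouncy Particle Sampler. In fixed dimension our results leave room for moves that exchange an included variable for an excluded one. It would be interesting to know whether these occur, and whether they would be useful additions to a reversible jump sampler.

## References

Agrawal, S., Bierkens, J., Kamatani, K. and Roberts, G. O. (2025). Transient regime of piecewise deterministic Monte Carlo algorithms. arXiv:2509.16062.

Andrieu, C. and Livingstone, S. (2021). Peskun–Tierney ordering for Markovian Monte Carlo: beyond the reversible scenario. *Ann. Statist.* **49**, 1958–1981.

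Bierkens, J., Fearnhead, P. and Roberts, G. (2019). The Zig-Zag process and super-efficient sampling for Bayesian analysis of big data. *Ann. Statist.* **47**, 1288–1320.

Bierkens, J., Grazzi, S., van der Meulen, F. and Schauer, M. (2023). Sticky PDMP samplers for sparse and local inference problems. *Statist. Comput.* **33**, 8.

Bierkens, J., Kamatani, K. and Roberts, G. O. (2025). Scaling of piecewise deterministic Monte Carlo for anisotropic targets. *Bernoulli* **31**, 2323–2350.

Bouchard-Côté, A., Vollmer, S. J. and Doucet, A. (2018). The bouncy particle sampler: a nonreversible rejection-free Markov chain Monte Carlo method. *J. Amer. Statist. Assoc.* **113**, 855–867.

Chevallier, A., Fearnhead, P. and Sutton, M. (2023). Reversible jump PDMP samplers for variable selection. *J. Amer. Statist. Assoc.* **118**, 2915–2927. arXiv:2010.11771.

Chevallier, A., Power, S., Wang, A. Q. and Fearnhead, P. (2024). PDMP Monte Carlo methods for piecewise smooth densities. *Adv. Appl. Probab.* **56**.

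Chin, A. and Nishimura, A. (2025). Smoothing out sticking points: sampling from discrete-continuous mixtures with dynamical Monte Carlo by mapping discrete mass into a latent universe. arXiv:2511.07340.

Deligiannidis, G., Paulin, D., Bouchard-Côté, A. and Doucet, A. (2021). Randomized Hamiltonian Monte Carlo as scaling limit of the bouncy particle sampler and dimension-free convergence rates. *Ann. Appl. Probab.* **31**, 2612–2662.

Fearnhead, P., Nemeth, C., Oates, C. J. and Sherlock, C. (2025). *Scalable Monte Carlo for Bayesian Learning*. Cambridge University Press. arXiv:2407.12751.

George, E. I. and McCulloch, R. E. (1993). Variable selection via Gibbs sampling. *J. Amer. Statist. Assoc.* **88**, 881–889.

Kramers, H. A. (1940). Brownian motion in a field of force and the diffusion model of chemical reactions. *Physica* **7**, 284–304.

Lyons, T. J. and Zheng, W. (1988). A crossing estimate for the canonical process on a Dirichlet space and a tightness result. *Astérisque* **157–158**, 249–271.

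Monmarché, P. (2016). Piecewise deterministic simulated annealing. *ALEA* **13**, 357–398.

Papanicolaou, G. C., Stroock, D. and Varadhan, S. R. S. (1977). Martingale approach to some limit theorems. *Duke Univ. Math. Series* **III**.

# Supplementary Material

## A Proofs

Throughout, $\epsilon$ is small, and $c,C$ are positive constants that may change from line to line. We write $z_j=x_j/\epsilon$ and $q_j=e^{(z_j^2-L^2)/2}$, so that
$$
\epsilon\,\partial_jU=\epsilon\,\partial_j\Psi+\frac{z_j}{1+q_j}.\tag{1}
$$
If $|z_j|\ge2L$, the last term has modulus at most $2Le^{-3L^2/2}=o(\epsilon)$.

### A.1 Proof of Theorem 1

*Reduction.* Expand $\pi_\epsilon$ as a mixture according to which coordinates come from the spike. By dominated convergence, $(X_0,\hat V_0)$ converges in law to the invariant distribution of the reversible jump sampler. Jointly, the excluded coordinates divided by $\epsilon$ converge to standard Gaussians.

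By Skorokhod's representation theorem we may therefore take deterministic initial states with the following properties:

- the velocity and the set of excluded variables do not depend on $\epsilon$;
- each excluded $X_{0,j}/\epsilon$ has a non-zero limit;
- the included $X_{0,j}$ have non-zero limits with distinct moduli.

We work on a fixed interval $[0,T]$. As speeds are bounded, we may alter $\Psi$ outside a compact set and assume $|\nabla\Psi|\le G$.

*Construction.* While coordinate $j$ is included, generate its flips from a unit Poisson process $Y_j$, run at the integrated flip rate. Call a maximal period during which it is excluded a *sojourn*.

Within a sojourn, the $n$th passage through zero starts an *attempt*. The coordinate moves outwards until it reaches $\pm\delta$, or until its integrated flip rate reaches a unit exponential variable $E_n$. Each sojourn of each coordinate has its own independent sequence $(E_n)$. All remaining flips use separate independent clocks.

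*One sojourn.* Put $\bar u=u(\delta)-u(0)$ and $\rho=e^{-\bar u}\sim\sqrt{2\pi}\,\kappa\epsilon$. Let $\phi$ be the inverse of $u-u(0)$ on $[0,\delta]$, extended by $0$ below $0$ and by $\delta$ above $\bar u$. On an outward run to distance $y$, the integrated rate is within $G\delta$ of $u(y)-u(0)$. The distance reached by attempt $n$ therefore lies between $\phi(E_n-G\delta)$ and $\phi(E_n+G\delta)$.

For $0\le y<\delta$,
$$
\mathbb P(\phi(E_n)>y)=e^{u(0)-u(y)}=e^{-y^2/(2\epsilon^2)}+O(\epsilon).
$$
Shifting $E_n$ by $\pm G\delta$ changes this by a factor of at most $e^{G\delta}$. Hence
$$
\mathbb E\,2\phi(E_n\pm G\delta)\sim\sqrt{2\pi}\,\epsilon\sim\rho/\kappa,\qquad \mathbb E\,\phi(E_n\pm G\delta)^2=O(\epsilon^2).\tag{2}
$$

During inward motion the flip rate is at most $G\,1\{|u'|\le G\}$. Since $|u'(y)|\ge|y|/(2\epsilon^2)$ for $|y|\le L\epsilon$, this rate vanishes unless $|y|\le2G\epsilon^2$ or $|y|>L\epsilon$. An attempt passes $L\epsilon$ with probability $O(\epsilon)$. So, given the past at the start of an attempt, its return journey contains a flip with probability $O(\epsilon^2+\epsilon\delta)=o(\rho)$.

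The expected number of attempts is $O(1/\rho)$. With probability tending to one, the sojourn therefore contains no flip during inward motion. The same estimates show that an initially excluded coordinate reaches zero within time $2\delta$, without escaping, with probability tending to one.

Let $n^*=\min\{n:E_n>\bar u\}$, which is geometric with parameter $\rho$. The expected number of $n\le n^*$ with $|E_n-\bar u|\le G\delta$ is $O(\delta)$. Hence, with probability tending to one, the sojourn ends at attempt $n^*$. Its length then lies between the two sums $\sum_{n\le n^*}2\phi(E_n\pm G\delta)$, up to an error of $2\delta$.

By (2) and Wald's identities, this length is $\rho n^*/\kappa+o_{\mathbb P}(1)$. The exit velocity is $(-1)^{n^*-1}$ times the velocity of the first attempt. The pair $(\rho n^*/\kappa,(-1)^{n^*-1})$ converges in law to an exponential variable of rate $\kappa$ and an independent uniform sign. These pairs are independent across sojourns, and independent of the $Y_j$.

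*Conclusion.* On a suitable probability space, the $Y_j$ and all sojourn lengths and signs converge almost surely. The limiting variables drive a reversible jump ZigZag sampler with $p=1$.

Put $\hat X_j=\operatorname{sign}(X_j)(|X_j|-\delta)_+$. This moves with velocity $\hat V_j$, stops whenever it hits zero, and restarts at the end of the sojourn. By (1), an included coordinate flips at rate $(\hat V_j\partial_j\Psi(\hat X))_++o(1)$, uniformly on $[0,T]$.

Almost surely, the limit process has finitely many events in $[0,T]$, no two of them coincide, and each flip occurs where its rate is positive. By induction over these events, their types eventually agree with those of $(\hat X,\hat V)$, and their times converge. This gives Skorokhod convergence. Since $|X_j-\hat X_j|\le\delta$, the theorem follows. $\square$

### A.2 Two Lemmas for the Bouncy Particle Sampler

Let $\nu=\pi_\epsilon\otimes\mu$ and $b=v\cdot\nabla U$. Write $R(x,v)=(x,R_xv)$, taken to be the identity where $\nabla U=0$, and $\Delta F=F\circ R-F$. The map $R_x$ is an involution that preserves $\mu$, and $b\circ R=-b$.

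We use two standard facts. First, the stationary process has the same law after reversing time and negating velocities (see Andrieu and Livingstone, 2021).

Second, for $g\ge0$,
$$
\mathbb E\sum_{s\le t:\,X_{s,j}=y}g(Z_s)=t\int_{x_j=y}|v_j|\,g(x,v)\,\pi_\epsilon(x)\,\mathrm dx_{-j}\,\mu(\mathrm dv).\tag{3}
$$
This is the boundary measure used by Chevallier et al. (2023). To check it, take a smooth $g$ with compact support in $\{v_j>0\}$ or $\{v_j<0\}$. The increment of $g\,1\{x_j>y\}$ along the process has mean zero, and integration by parts in $x$ gives (3).

The hyperplanes $z_j\in\{\pm L,\pm2L\}$ cut $\mathbb R^d$ into boxes. We consider bounded functions $F(x,v)$ that are $C^1$ in $x$ on each box, up to its boundary. Let $\mathcal J(F)$ be the expected sum, per unit time, of the absolute jumps of $F(Z_s)$ at refreshments and at crossings of these hyperplanes.

**Lemma 1.** *Let $f,H$ be bounded functions with $f\circ R=-f$, and set*
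$$
\mathcal I=\left|v\cdot\nabla_xF+\tfrac12bf-bH\right|+|b|\left(f^2+H^2+|\Delta F-f|+|\Delta H|\right).
$$
*Then, for an absolute constant $C$,*
$$
\mathbb P\Big(\sup_{s\le t}|F(Z_s)-F(Z_0)|\ge1\Big)\le Ct\,\{\nu(\mathcal I)+\mathcal J(F)\}.
$$

*Proof.* For bounded $g$, let $\Sigma_s(g)$ be the sum of $g$ over the states just before the bounces in $[0,s]$. Then $\Sigma_s(g)-\int_0^sb_+g$ is a martingale with second moment $s\,\nu(b_+g^2)$. By time reversal, $\Sigma_s(g)-\int_0^sb_-\,(g\circ R)$ is an increment of a backward martingale with the same second moment. By Doob's inequality, the supremum of either process over $[0,t]$ has second moment at most $Ct\,\nu(|b|g^2)$.

Write $\approx$ for equality up to such terms, with $g\in\{f,H,H\circ R\}$. Averaging the two relations for $f$ gives $\Sigma_s(f)\approx\frac12\int_0^sbf$. Using the first relation for $H$ and the second for $H\circ R$ gives $\int_0^sbH\approx-\Sigma_s(\Delta H)$.

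Apart from the jumps counted by $\mathcal J(F)$, the increment $F(Z_s)-F(Z_0)$ is
$$
\int_0^sv\cdot\nabla_xF+\Sigma_s(\Delta F)\approx\int_0^s\left(v\cdot\nabla_xF+\tfrac12bf-bH\right)+\Sigma_s(\Delta F-f-\Delta H).
$$
Apply Chebyshev's inequality to the martingale terms and Markov's inequality to the total variation of the rest. $\square$

We now construct the test function. For sets of variables $\emptyset\ne J\subseteq S$, work on
$$
D_S=\{x:\ |z_j|\le L\text{ for }j\in S,\ \ |z_j|>2L\text{ for }j\notin S\}.
$$
Let $\omega=v/|v|$, which under $\nu$ is uniform on the sphere and independent of $(x,|v|)$. Put $\mathbf z=(z_j)_{j\in S}$ and $\mathbf w=(\omega_j)_{j\in S}$, padded with zeros when used as vectors in $\mathbb R^d$. Put $r=|\mathbf z|$ and $\zeta=\mathbf z\cdot\mathbf w$.

The angular momentum is $M=\mathbf z\wedge\mathbf w$, with entries $M_{ij}=z_i\omega_j-z_j\omega_i$ for $i<j$ in $S$. Define
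$$
A=\sum_{i<j:\ \{i,j\}\cap J\ne\emptyset}M_{ij}^2,\qquad W=-\sum_{j\in J}\log(1+q_j),\qquad Q=\sum_{j\in J}q_j.
$$
Then $A\le r^2$, and $A$ is constant along straight-line motion. Writing $\nabla W$ for the gradient in $\mathbf z$, we have $|W|\le Q$ and $|\nabla W|\le LQ$. By (1),
$$
N:=\epsilon\nabla U=\mathbf z+\nabla W+\xi,\qquad |\xi|\le\epsilon(|\nabla\Psi|+d)+L\sum_{i\in S\setminus J}q_i.\tag{4}
$$
With $\theta=\nabla W+\xi$, a bounce changes $M$ by
$$
\Delta M=-2\,\frac{\omega\cdot N}{|N|^2}\;\mathbf z\wedge\theta_S.\tag{5}
$$

Fix a smooth $\chi_0:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,0]$ and $0$ on $[1,\infty)$. For $a\ge1/d$ and $\eta\in[1/L,1]$, let $\chi(A)=\chi_0\{(A-a)/(\eta a)\}$. Let $\psi=\psi(r^2)$ be smooth, with $0\le\psi\le1$ and $|\psi'|\le1$. On $D_S$ define
$$
\begin{gathered}
F_0=\chi(A),\qquad F_1=2\zeta^2W\chi'(A)\,\psi,\qquad F=F_0+F_1,\qquad f=\psi\,\Delta F_0,\\
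H=\chi'(A)\left\{4|\mathbf w|^2W\psi+4\zeta^2W\psi'+2\zeta^2r^{-2}(\mathbf z\cdot\nabla W)\,\psi\right\}.
\end{gathered}\tag{6}
$$
Thus $F=1$ if $A\le a$, and $F=0$ if $A\ge(1+\eta)a$. The correction $F_1$ is chosen to cancel the first-order effect of $W$.

Let
$$
\mathcal T=\{\max(A,A\circ R)>a,\ \ \min(A,A\circ R)<(1+\eta)a\}.
$$
Since $R_x$ preserves the law of $\omega$,
$$
\nu(\mathcal T\mid x)\le2\min\big\{\nu(A>a\mid x),\ \nu(A<(1+\eta)a\mid x)\big\}.\tag{7}
$$
Below, $\Lambda$ denotes a quantity of the form $C(dL)^C$ with $C$ absolute.

**Lemma 2.** *On $D_S$, the functions in (6) are bounded by $\Lambda$, and*
$$
\mathcal I\le1_{\mathcal T}\left[(1-\psi)\,|b|\,|\Delta F_0|+\frac{\Lambda|v|}{\epsilon}\,(Q^2+|\xi|)\,1\{r^2\in\operatorname{supp}\psi\}\right].
$$

*Proof.* Boundedness follows from $r^2\le dL^2$, $Q\le d$ and $|\chi'|\le\Lambda$. Every term of $\mathcal I$ vanishes off $\mathcal T$. If $r^2\notin\operatorname{supp}\psi$, only $|b||\Delta F_0|$ remains. So assume that we are on $\mathcal T$ and that $r^2\in\operatorname{supp}\psi$. Then $r^2\ge a\ge1/d$.

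If $|\xi|>1$ or $|\theta|>r/2$, then $1+|\xi|\le\Lambda(Q^2+|\xi|)$, and the crude bound $\mathcal I\le\Lambda|v|(1+|\xi|)/\epsilon$ is enough.

Otherwise, write $O_*$ for a term bounded by $\Lambda(Q^2+|\xi|)$. Both $|\theta|^2$ and $Q|\theta|$ are $O_*$. From (5),
$$
\Delta M=-2\zeta r^{-2}\,\mathbf z\wedge\nabla W+O_*.
$$
As $\nabla W$ is supported on $J$, every non-zero entry of $\mathbf z\wedge\nabla W$ is indexed by a pair that appears in $A$. Also,
$$
(\mathbf z\wedge\mathbf w)\cdot(\mathbf z\wedge\nabla W)=r^2\,\mathbf w\cdot\nabla W-\zeta\,\mathbf z\cdot\nabla W.
$$
Since $|\chi''|\le\Lambda$, it follows that
$$
\Delta F_0=\chi'(A)\left\{-4\zeta\,\mathbf w\cdot\nabla W+4\zeta^2r^{-2}\,\mathbf z\cdot\nabla W\right\}+O_*.
$$

On the other hand, $v\cdot\nabla_xF=(|v|/\epsilon)\,\mathbf w\cdot\nabla_{\mathbf z}F_1$, and
$$
\mathbf w\cdot\nabla_{\mathbf z}F_1=\chi'(A)\left\{2\zeta^2\psi\,\mathbf w\cdot\nabla W+4\zeta|\mathbf w|^2W\psi+4\zeta^3W\psi'\right\}.
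$$
Adding $\frac12\zeta f$ cancels the term in $\mathbf w\cdot\nabla W$ and leaves
$$
\mathbf w\cdot\nabla_{\mathbf z}F_1+\tfrac12\zeta f=\zeta H+O_*.
$$
Now $b=(|v|/\epsilon)(\zeta+\omega\cdot\theta)$, while $|f|\le\Lambda|\theta|$ and $|H|\le\Lambda Q$. This gives the required bound for the first term of $\mathcal I$, and for the terms in $f^2$ and $H^2$.

Finally, $F_1$ and $H$ depend on $\omega$ only through $A$, $\zeta^2$ and $|\mathbf w|^2$. They are therefore unchanged by reflection in the hyperplane orthogonal to $\mathbf z$. That reflection differs from $R_x$ by $O(|\theta|/r)$ in norm, and both functions are $\Lambda Q$-Lipschitz in $\omega$. So $\Delta F_1$ and $\Delta H$ are $O_*$. As $\Delta F-f=(1-\psi)\Delta F_0+\Delta F_1$, the lemma follows. $\square$

### A.3 Proof of Theorem 2(a)

Choose a constant $B\ge4$ so large that $\Lambda L^{-B/4}\le CL^{-d}$ for each of the finitely many factors $\Lambda$ below. Put $h^2=B\log(L+\lambda L)$, so that
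$$
(1+\lambda)\Lambda e^{-h^2/4}\le CL^{-d}.
$$
The claim is trivial if $h>L$, so assume $h\le L$.

On each $D_S$ with $|S|=k$, use (6) with $J=S$, $a=h^2$ and $\eta=1$. Take $\psi=1$ for $r^2\le L^2-B\log L-2$, and $\psi=0$ for $r^2\ge L^2-B\log L$. Everywhere else put $F=1\{K>k\}$ and $f=H=0$.

Suppose that the set of excluded variables is $S$, with $|S|=k$, and let $y$ denote the other coordinates. The normalising constant of $\pi_\epsilon$ is at least $\int e^{-\Psi}$, so
$$
\pi_\epsilon(x)\le C\epsilon^{-k}e^{-|y|/C}\prod_{j\in S}\left(e^{-z_j^2/2}+e^{-L^2/2}\right).\tag{8}
$$
This extends to the boundary by continuity. On $D_S$, the product is at most $2^ke^{-r^2/2}$, and $|\xi|\le C\epsilon(1+|y|)^C$.

Also, $A=r^2|\Pi\omega|^2$, where $\Pi$ projects onto the orthogonal complement of $\mathbf z$ in $\mathbb R^S$. The variable $|\Pi\omega|^2$ has the $\mathrm{Beta}\{(k-1)/2,(d-k+1)/2\}$ distribution. Hence
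$$
\nu(A<2h^2\mid x)\le C(h/r)^{k-1}.\tag{9}
$$
We now bound the terms in Lemma 1.

*The support of $\psi$.* Here $Q\le kL^{-B/2}$. Moreover,
$$
\epsilon^{-1}\int_{[-L,L]^k}Qe^{-r^2/2}\,\mathrm d\mathbf z\le CL.
$$
On $\mathcal T$ we have $r>h$. The second term in Lemma 2 therefore has integral at most $C\Lambda(L^{-B/2}+e^{-h^2/4})\le CL^{-d}$.

*The region $\psi<1$.* Here $r^2\ge L^2/2$, so (7) and (9) give $\nu(\mathcal T\mid x)\le C(h/L)^{k-1}$. The function $F_0$ is $C/h$-Lipschitz in $M$. With $r_j^2=r^2-z_j^2$, equation (5) gives
$$
|b|\,|\Delta F_0|\le\frac{C|v|}{h\epsilon}\Big(\sum_{j\in S}q_j|z_j|\,r_j+r|\xi|\Big).
$$
The term in $\xi$ contributes at most $Ce^{-L^2/8}$. For the others, note that $\epsilon^{-1}q_je^{-r^2/2}\le Ce^{-r_j^2/2}$. The integral of $|z_j|$ over
$$
L^2-B\log L-2-r_j^2\le z_j^2\le L^2
$$
is at most $B\log L+2+r_j^2$. So the first term in Lemma 2 has integral at most $Ch^{k-2}L^{1-k}\log L$.

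*Refreshments.* The function $F$ depends on $v$ only on the sets $D_S\cap\{r>h\}$. The contribution is at most $C\lambda\Lambda e^{-h^2/4}\le CL^{-d}$.

*Crossings of $|z_j|=L$.* A jump can occur only on a face of some $D_S$ with $j\in S$. There $\psi=0$, and $F=0$ on the outer side, so the jump is at most $1\{A<2h^2\}$. By (3), (8) and (9), the contribution is at most $C(h/L)^{k-1}$.

*Crossings of $|z_j|=2L$.* Let $S$ be the set of the other excluded variables. On the inner side $F=1\{|S|\ge k\}$. It takes the same value on the outer side unless $|S|=k$ and $r>h$. By (3) and (8), the contribution is at most $C\Lambda(e^{-h^2/4}+L\epsilon)\le CL^{-d}$.

Since $\log L\le h^2$, these bounds give $\nu(\mathcal I)+\mathcal J(F)\le Ch^kL^{1-k}$. By (8),
$$
\nu(K\ge k,\ F\ne1)\le C(e^{-h^2/4}+L\epsilon)\le CL^{-d}.
$$
As $F=0$ whenever $K<k$, Lemma 1 completes the proof. $\square$

### A.4 Proof of Theorem 2(b)

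We count escapes that start near the bottom of the well, and use part (a) to discard those that follow a recent entry.

Take $S=\{1,\dots,k\}$. Let $\mathcal B$ be the set of states with
$$
\begin{gathered}
|\mathbf z-(-1,1,0,\dots,0)|\le\tfrac1{100},\qquad x_i\in[2,3]\ \text{ for }i>k,\qquad \tfrac12\le|v|\le2,\\
\omega_1\ge\tfrac12,\qquad |\omega_j|\le1/L\ \text{ for }2\le j\le k.
\end{gathered}
$$
The normalising constant of $\pi_\epsilon$ is bounded, so $\nu(\mathcal B)\ge cL^{1-k}$. Near these positions, $N=\mathbf z+O(\epsilon)$.

*Bouncing into $\mathcal B$.* Let $g_0(x,v)$ be the probability, starting from $(x,v)$, that the first event is a bounce that occurs by time $\epsilon$ and leads into $\mathcal B$. Then
$$
g_0(x,v)=\int_0^\epsilon\big(b_+\,1_{\mathcal B}\circ R\big)(x+sv,v)\,\exp\Big\{-\lambda s-\int_0^sb_+(x+s'v,v)\,\mathrm ds'\Big\}\,\mathrm ds.
$$
Where the indicator is non-zero, $b_+$ lies between $c/\epsilon$ and $C/\epsilon$. There the exponential factor and the ratio $\pi_\epsilon(x)/\pi_\epsilon(x+sv)$ are both bounded below. Changing variables to the state after the bounce gives $\nu(g_0)\ge c\,\nu(\mathcal B)$.

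We also claim that $g_0\le C/L$. Let $\omega$ and $\omega'$ be the directions before and after such a bounce. Up to $O(\epsilon)$, they are related by reflection in the hyperplane orthogonal to $\mathbf z$. This reflection preserves $|\mathbf w|$ and $M_{12}$. So $|\mathbf w|\ge1/3$ and, at the bounce,
$$
M_{12}=-z_2|\mathbf w|+O(1/L),\qquad \omega_2=-2z_1z_2r^{-2}\omega_1'+O(1/L)\ge\tfrac14.
$$
The values of $M_{12}$ and $|\mathbf w|$ before the bounce are fixed by $(x,v)$. The first relation thus confines $z_2$ to an interval of length $O(1/L)$. By the second, the particle crosses this interval in time $O(\epsilon/L)$. This proves the claim.

*Escaping from $\mathcal B$.* Starting in $\mathcal B$, straight-line motion reaches $z_1=2L$ within time $9L\epsilon$, keeping $|z_j|\le6$ for $2\le j\le k$. Along the way, $u(x_1)$ has positive variation $L^2/2+o(1)$, and the rest of $U$ has total variation $O(1)$. The probability that no event occurs during this flight therefore lies between $c\epsilon$ and $C\epsilon$.

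On arrival $V_1\ge1/4$. Follow the process for a further time $t_0\le1/2$, stopping at the first refreshment or when $V_1\le0$. Until then $x_1\ge\delta$ and $x$ is bounded, so $|\partial_1U|\le C$. The bounce rate multiplied by the resulting change in $V_1$ is at most $2|v|^2|\partial_1U|\le C$.

By Markov's inequality, the probability of stopping early is at most $(\lambda+4C)t_0$. Choose $t_0$ so that this is at most $1/2$. If we do not stop early, then variables $1$ and $k+1,\dots,d$ are included for time $t_0$ after the arrival.

Let $\mathcal E$ be the event that these three stages occur in turn: the bounce into $\mathcal B$, the flight with no event, and a period of length $t_0$ with $K<k$. Let $g(x,v)=\mathbb P_{x,v}(\mathcal E)$. We have shown that
$$
\nu(g)\ge c\,\epsilon L^{1-k},\qquad 0\le g\le \frac{C\epsilon}{L}\,1\{K=k\}.\tag{10}
$$

*Counting escapes.* Let $I$ be the Lebesgue measure of the times $s\in[0,t/2]$ for which $\min_{s'\le s}K_{s'}\ge k$ and $\mathcal E$ occurs for the path started at $s$. If $I>0$, then $K_0\ge k$ and $K_t<k$, because $t\le t_0$ and $\epsilon$ is small.

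For every such $s$, the next bounce is the last event before $K$ first falls below $k$. It is thus the same bounce for all such $s$, and $I\le\epsilon$. By the Markov property, (10) and time reversal,
$$
\epsilon\,\mathbb P(K_0\ge k,\ K_t<k)\ge\mathbb EI\ge\frac t2\Big\{c\,\epsilon L^{1-k}-\frac{C\epsilon}L\,\mathbb P\Big(K_0\ge k,\ \min_{s\le t}K_s<k\Big)\Big\}.
$$
By part (a), the subtracted term is $O\{\epsilon L^{-k}(\log L)^{k/2}\}$, which is negligible compared with the first. $\square$

### A.5 Proof of Theorem 3

Write $\lesssim$ for an inequality that holds up to a factor $\epsilon^{-o(1)}$. Then $\Lambda\lesssim1$, $\mathbb E|V|\lesssim1$ and $e^{-L^2/2}=\epsilon^{1+o(1)}$. Put
$$
h^2=\log\frac{1+\lambda}{\epsilon},\qquad \beta=\{(1+\lambda)\epsilon\}^{1/2},\qquad \eta=\max\{1/L,\ (L^2/k_0)^{1/3}\}.
$$
Thus $\beta=(1+\lambda)e^{-h^2/2}=\epsilon e^{h^2/2}$. Also $\eta\to0$ and $\eta^2k_0/L^2\to\infty$. As $\lambda\le\epsilon^{-1/2}$, we have $h^2\le(3/4+o(1))L^2$, so $(1+3\eta)h^2\le L^2$.

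Fix a variable $j$. On each $D_S$ with $j\in S$ and $k=|S|\ge k_0$, use (6) with $J=\{j\}$, $a=h^2k/d$ and $\psi\equiv1$. Elsewhere put $F=1\{|z_j|\le L\}$ and $f=H=0$. With $-j$ denoting $S\setminus\{j\}$,
$$
A=|z_j\mathbf w_{-j}-\omega_j\mathbf z_{-j}|^2.
$$

*The law of the excluded variables.* If the included coordinates are held fixed, $\Psi$ varies by $o(1)$ as the excluded ones range over $[-\delta,\delta]$. Given the excluded set $S$ and the included coordinates, the density of $\mathbf z$ is therefore at most $2\prod_{i\in S}m(z_i)$, where $m$ is the probability density
$$
m(z)\propto\left(e^{-z^2/2}+e^{-L^2/2}\right)1\{|z|\le2L\}.
$$
The total variation distance from $m$ to the standard Gaussian is $\lesssim\epsilon$. Furthermore,
$$
m(z_i)\lesssim\epsilon\ \text{ if }|z_i|\ge L,\qquad q_i\,m(z_i)\lesssim\epsilon\ \text{ if }|z_i|\le L.\tag{11}
$$
By (3) and (11), a crossing term at $z_i\in\{\pm L,\pm2L\}$ is $\lesssim$ the expected jump under this product law, with $i$ excluded and $z_i$ held at that value.

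*Two tail bounds.* Let $j\in S$ and $k\ge k_0$. Suppose that the coordinates of $\mathbf z$ are independent with density $m$, except that one $z_i$ with $i\ne j$ may be held fixed in $[-2L,2L]$. We claim that
$$
\mathbb P(A>a)\lesssim e^{-h^2/2}.\tag{12}
$$
At a cost $\lesssim\epsilon$, replace $m$ by the standard Gaussian. Write $\omega=g/|g|$ with $g\sim\mathcal N(0,I_d)$. Gaussian and chi-squared tail bounds show that, outside an event of probability $Ce^{-c\eta^2k}\le\epsilon$,
$$
|g|^2\ge(1-\eta)d,\qquad |g_{-j}|^2,\ |\mathbf z_{-j}|^2\le(1+\eta)k,\qquad |g_{-j}\cdot\mathbf z_{-j}|\le\eta k.
$$
A fixed coordinate does not affect this, since $L^2=o(\eta k)$. When these inequalities hold, $A>a$ implies $z_j^2+g_j^2>(1-3\eta)h^2$. That event has probability $e^{-(1-3\eta)h^2/2}$, which proves (12).

Next, $A\ge z_j^2|\Pi\omega|^2$, where $\Pi$ projects onto a $(k-2)$-dimensional subspace of $\mathbb R^{S\setminus\{j\}}$ orthogonal to $\mathbf z_{-j}$. The same tail bounds give $|\Pi\omega|^2\ge(1-\eta)k/d$ with probability at least $1-\epsilon$. Since $(1+3\eta)(1-\eta)\ge1+\eta$,
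$$
\nu\big(A<(1+\eta)a\mid x\big)\le\epsilon\qquad\text{whenever }z_j^2\ge(1+3\eta)h^2.\tag{13}
$$

*The term $\nu(\mathcal I)$.* Here $Q=q_j\le1$. If $z_j^2<(1+3\eta)h^2$, then $q_j\lesssim\beta$. Otherwise $\nu(\mathcal T\mid x)\le2\epsilon$, by (7) and (13). In both cases $q_j\,\nu(\mathcal T\mid x)\lesssim\beta$. By (11), the term $\epsilon^{-1}Q^2$ in Lemma 2 therefore contributes $\lesssim\beta$.

With $y$ denoting the included coordinates, (4) gives
$$
\epsilon^{-1}|\xi|\lesssim1+|y|+\epsilon^{-1}\sum_{i\in S\setminus\{j\}}q_i.
$$
Integration by parts gives $\pi_\epsilon(x\cdot\nabla U)=d$, and $x\cdot\nabla U\ge|x|^2/\tau^2-\Gamma|x|$. Hence $\pi_\epsilon(|x|)\lesssim1$. Now use (7) and (12), holding $z_i$ fixed and applying (11) for the term in $q_i$. This shows that $\epsilon^{-1}|\xi|$ contributes $\lesssim e^{-h^2/2}$. All of these bounds are conditional on $S$, so summing over $S$ costs nothing. Thus $\nu(\mathcal I)\lesssim\beta$.

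*The term $\mathcal J(F)$.* By (12), refreshments contribute $\lesssim\lambda e^{-h^2/2}$.

There is no jump at $|z_j|=2L$. A jump at $|z_j|=L$ requires that $K<k_0$, or that another excluded variable has $|z_i|>L$, or that $A<(1+\eta)a$. By Assumption 2, (11) and (13), these cases contribute $\lesssim\epsilon$.

For $i\ne j$, a jump at $|z_i|\in\{L,2L\}$ can occur only on a face of one of the chosen sets $D_S$. On the other side $F=1$, so the jump requires $A>a$. By (12), these crossings contribute $\lesssim e^{-h^2/2}$. Thus $\mathcal J(F)\lesssim\beta$.

*Conclusion.* Assumption 2, (11) and (12) give $\nu(\gamma_j=0,\ F\ne1)\lesssim\beta$. Also $F=0$ whenever $\gamma_j=1$. By Lemma 1,
$$
\mathbb P\big(\gamma_j(X_0)=0,\ \gamma_j(X_t)=1\big)\lesssim(1+t)\beta.
$$
By stationarity, the opposite change has the same probability. Summing over the $d\lesssim1$ variables completes the proof. $\square$

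### A.6 Proof of Theorem 4

We first show that, for $\lambda>0$,
$$
\mathbb E|X_{t,j}-X_{0,j}|^2\le4t/\lambda.\tag{14}
$$
Let $Y$ be the sum of $V_{s-,j}$ over the refreshment times $s\le t$. Then $Y-\lambda(X_{t,j}-X_{0,j})$ is the terminal value of a martingale, and has second moment at most $\lambda t$. In reversed time, $-Y$ is a sum of newly drawn velocity components, so $\mathbb EY^2\le\lambda t$. The triangle inequality in $L^2$ gives (14).

For $y>0$, a variable that is included at time $0$ and excluded at time $t$ either starts in $\{\delta<|x_j|\le\delta+y\}$ or moves by more than $y$. Under Assumption 1, the first event has probability at most $Cy$. The same holds under Assumption 2 if $y\le1/(1+\Gamma)$, by comparing its conditional probability, given the other coordinates, with that of $\{|x_j|\le\delta\}$. By stationarity and (14),
$$
\mathbb P\big(\gamma(X_t)\ne\gamma(X_0)\big)\le Cd\Big(y+\frac{t}{\lambda y^2}\Big).\tag{15}
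$$

For (a), if $\lambda\le L^d$, use Theorem 2(a) and stationarity. If $\lambda>L^d$, then $t_\epsilon/\lambda\le1/L$, and (15) with $y=L^{-1/3}$ tends to zero.

For (b), if $\lambda\le\epsilon^{-1/3}$, Theorem 3 gives the bound $\epsilon^{1/3-\vartheta-o(1)}$. If $\lambda>\epsilon^{-1/3}$, then (15) with $y=\epsilon^{(1/3-\vartheta)/3}$ gives the bound $Cdy$. Both tend to zero. $\square$
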